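# A sharp target sample size threshold for root-$n$ transport of survival treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial is often much smaller than the collection of covariate records to which its findings are transported. We determine how many records are needed to estimate a transported survival difference at the parametric rate. We use the model of Martin, Díaz and Santacatterina (2026), in which the effect depends on $d_V$ known modifiers and their source-to-target density ratio depends on only $d_Z$ of them. We assume that these two functions are Hölder smooth of known orders $\alpha$ and $\beta$, and that the modifiers have an unknown density bounded above and below. The treatment and censoring mechanisms are known, or estimated with a second-order error of order $n^{-1/2}$. With $n$ participants and $n^{1+\kappa}$ target records, $\kappa\ge0$, root-$n$ estimation is possible if
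$$\min\Big\{\frac{\alpha+\beta}{d_Z},\ \frac{\alpha}{d_V}+\frac{\beta}{d_Z}+2\kappa\min\Big(\frac{\alpha}{d_V},\frac{\beta}{d_Z}\Big)\Big\}$$
exceeds $1/2$, and impossible if it is below $1/2$. Records without outcomes can therefore lower the smoothness that root-$n$ estimation requires.

## 1 Introduction

Transporting a treatment effect combines two unequal sources of information. The trial supplies outcomes for a limited number of people, while a registry or cohort may supply baseline covariates for many more. In first-order theory, additional target records serve to reduce one component of the variance (Dahabreh et al., 2019). They can also decide whether that theory applies at all.

Rudolph et al. (2023) showed that it suffices to reweight on a subset $Z$ of the effect modifiers $V$ when the law of $V$ given $Z$ is the same in both populations. Martin et al. (2026) carried this structure over to censored outcomes in discrete time. Their limit theorem needs the product of two errors to be $o_P(n^{-1/2})$, one for the conditional effect and one for the selection score. Suppose these functions have smoothness $\alpha$ and $\beta$, and put $a=\alpha/d_V$ and $b=\beta/d_Z$. With both estimated at their minimax rates, the condition reads $ab>1/4$. Both errors are limited by the trial size, so more target records do not relax it.

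Sharper results are available when the two functions depend on the same $d$ covariates. Robins et al. (2008, 2009) located the root-$n$ threshold at $\alpha+\beta=d/2$. Zeng et al. (2023) gave lower bounds and higher-order estimators for transport with a common covariate set. Undersmoothed fits on separate folds reach this threshold for such functionals without a smooth covariate density (Newey and Robins, 2018; McClean et al., 2024), and the same reasoning suggests the condition $a+b>1/2$ here. The effect of a rough covariate density has recently been studied for variance estimation (Aronow and Lopatto, 2026) and for conditional effects (Hou and Li, 2026). To our knowledge, no earlier work finds the threshold for nested covariate sets or its dependence on the target sample size.

We find this threshold through two results. First, with $N=n^{1+\kappa}$ target records, no estimator is root-$n$ consistent if
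$$a+b+2\kappa\min(a,b)<1/2\qquad\text{or}\qquad \alpha+\beta<d_Z/2.$$
Modifiers that need no reweighting can thus still destroy the parametric rate. Second, we construct an asymptotically linear estimator whenever both inequalities are strictly reversed. We assume throughout that the covariate densities are bounded above and below and that the smoothness orders are known. The estimator also needs a sufficiently accurate adjustment for treatment and censoring.

Both proofs treat a target record as an edge between a cell of $Z$ and a cell of $V$. From the bipartite stochastic block model (Florescu and Perkins, 2016) we borrow the critical edge count and the idea of removing the diagonal of a second-moment matrix. Random sign perturbations and series corrections for an unknown Gram matrix come from Robins et al. (2008, 2009). The necessity of $\alpha+\beta\ge d_Z/2$ is their bound, adapted to our design.

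## 2 Notation, causal assumptions and estimands

We observe $n$ independent trial participants. Each has covariates $W$, a binary treatment $A$, a follow-up time $\min(T,C)$ and an event indicator, where $T\in\{1,\dots,K,\infty\}$ is the event time and $C$ the censoring time. Independently, we observe the covariates of $N=\lceil n^{1+\kappa}\rceil$ independent members of the target population, with $\kappa\ge0$ fixed. This is the design of Martin et al. (2026) conditional on population membership.

Write $S(t\mid A,W)$ for the survival function in the trial, $\pi_A(W)$ for the probability of treatment, and $G(t\mid A,W)=P(C\ge t\mid A,W)$. Fix a time $\tau\in\{1,\dots,K\}$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or on the unknown law.

### 2.1 Transport and generalization with effect modifiers

**Assumption 1** (Identification). Consistency holds. In the trial, treatment is unconfounded given $W$, and $T\perp C\mid A,W$. The functions $\pi_A$, $1-\pi_A$ and $G$ are bounded away from zero. Potential survival functions given $W$ agree across populations.

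**Assumption 2** (Effect modifiers). For each $t$, the difference $S(t\mid1,W)-S(t\mid0,W)$ depends only on a known subvector $V\in[0,1]^{d_V}$. We write $f(V)$ for its value at $\tau$.

**Assumption 3** (Partial heterogeneity). For a known subvector $Z$ of $V$, of dimension $d_Z\ge1$, the trial density $\mu$ and target density $\nu$ of $V$ satisfy $\mu(v)=\sigma(z)\nu(v)$.

Assumption 3 says that population membership is independent of $V$ given $Z$. The usual transport weight is $\rho=1/\sigma$.

**Assumption 4** (Smoothness and overlap). For known $\alpha,\beta>0$ and $L\ge3$, the functions $\nu$ and $\sigma$ take values in $[1/L,L]$. The Hölder norms of $f$ (order $\alpha$) and $\sigma$ (order $\beta$) are at most $L$.

The transport and generalization estimands are
$$\lambda_T=\int f\nu,\qquad \lambda_G=\frac{N}{n+N}\lambda_T+\frac{n}{n+N}\int f\mu .$$

### 2.2 Adjustment for treatment and censoring

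Survival data enter our estimator through a pseudo-outcome $Y$, computed for each participant. We require, for some constant $L'$,
$$|Y|\le L',\qquad E\,|E(Y\mid V)-f(V)|\le L'n^{-1/2}.\tag{1}$$
When $\pi_A$ and $G$ are known, (1) holds with zero bias for
$$Y=\Big(\frac{A}{\pi_A}-\frac{1-A}{1-\pi_A}\Big)\frac{1(T>\tau,\,C\ge\tau)}{G(\tau\mid A,W)}.$$
Otherwise one may use the augmented version with fits from an independent sample. Its bias is bounded by products of the hazard error with the treatment and censoring errors (Díaz et al., 2019).

Under (1), the mean of $Y$ estimates $\int f\mu$ at rate $n^{-1/2}$. Since $N\ge n$, the two estimands have the same root-$n$ threshold, and we state results for $\lambda_T$.

## 3 Lower Bound and Proposed Estimator

Recall that $a=\alpha/d_V$ and $b=\beta/d_Z$, and define
$$s_1=a+b+2\kappa\min(a,b),\qquad s_2=\frac{\alpha+\beta}{d_Z}.$$

### 3.1 Minimax lower bound

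Fix known treatment and censoring mechanisms. Let $\mathcal R_n=\inf_{\hat\lambda}\sup_P E_P|\hat\lambda-\lambda_T|$, where the supremum is over the laws satisfying Assumptions 1–4.

**Theorem 1** (Lower bound).

(i) *If $s_1<1/2$, then $\mathcal R_n\gtrsim n^{-1/2+\gamma_1/2}$, where $\gamma_1=(1-2s_1)/(1+2a+2b)>0$.*

(ii) *If $s_2<1/2$, then $\mathcal R_n\gtrsim n^{-1/2+\gamma_2/2}$, where $\gamma_2=(1-2s_2)/(1+2s_2)>0$. This holds even if $\nu$ is known.*

The proof is in Appendix A. To see where $s_1$ comes from, divide the range of $Z$ into $k$ cells and that of $V$ into $l$ cells. Perturbations of $\sigma$ and $f$ on these scales have sizes $k^{-b}$ and $l^{-a}$, and the trial cannot resolve them when $k,l\gg n$. If $\nu$ correlates the two perturbations, they bias transport by their product.

The target records could reveal this correlation. However, paths in their bipartite graph branch by a factor $(N/k)(N/l)$ every two steps, so the pattern stays hidden when $kl\gg N^2$. The largest value of $k^{-b}l^{-a}$ subject to $k,l\ge n$ and $kl\ge N^2$ is of order $n^{-s_1}$.

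### 3.2 Estimation algorithm and asymptotic properties

Let $\hat\rho$ and $\hat f$ be pilot estimates, and put $\delta=1-\hat\rho\sigma$ and $F=f-\hat f$. For any function $g$,
$$\int gF\nu=\int g\hat\rho F\mu+\int g\delta F\nu .\tag{2}$$
The first term on the right is a trial mean. We approximate the second by $\int g'F\nu$, where $g'$ is computable and much smaller than $g$, and then apply (2) again.

1. Reserve a fraction $1/\log n$ of each sample for training. Compute histogram estimates $\hat\rho(z)$ and $\hat f(v)$ on dyadic partitions with about $n^{1/4}$ cells.
2. Starting from $g_0=1$, obtain $g_{i+1}$ from $g_i$ as follows, for a fixed number $I$ of rounds.
   - At each resolution, use pairs of target records that share a cell to learn the directions in which $g_i\nu$ links functions of $Z$ to functions of $V$.
   - Compare trial and target covariates to estimate the imbalance in those directions.
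   - Convert the estimated imbalance into a bounded function $g_{i+1}$.
3. Set $w=\hat\rho\sum_{i<I}g_i$. Using the observations not reserved for training, compute
$$\tilde\lambda_T=\operatorname*{mean}_{\text{target}}\hat f(V)+\operatorname*{mean}_{\text{trial}}\,w(V)\{Y-\hat f(V)\}.$$

Appendix B specifies step 2 and proves the following result.

**Theorem 2** (Asymptotic linearity). *Suppose that $\min(s_1,s_2)>1/2$. Uniformly over laws satisfying Assumptions 1–4 and pseudo-outcomes satisfying (1),*
$$\tilde\lambda_T-\lambda_T=\frac1n\sum_{\text{trial}}\rho(Z_i)\{Y_i-f(V_i)\}+\frac1N\sum_{\text{target}}\{f(V_i)-\lambda_T\}+R_n,$$
*with $E|R_n|=o(n^{-1/2})$. In particular, $\mathcal R_n\lesssim n^{-1/2}$.*

The estimator behaves to first order as if $\rho$ and $f$ were known. It is asymptotically normal and centered at $\lambda_T$ when the bias in (1) is $o(n^{-1/2})$ and the trial summand has variance bounded away from zero.

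When $a+b<1/2<s_2$, the two theorems identify the critical number of target records:
$$N^*=n^{1+\kappa^*},\qquad \kappa^*=\frac{1/2-a-b}{2\min(a,b)}.\tag{3}$$
Any larger power of $n$ suffices, and no smaller power does. When $Z=V$ we have $\min(s_1,s_2)=s_2$ for every $\kappa$. The dependence on $N$ is therefore specific to reweighting on a proper subset of the modifiers.

## 4 Illustrative Example: Lipschitz Nuisance Functions

Take $\alpha=\beta=1$ and $d_Z=3$, so that $s_2=2/3$. The product condition $ab>1/4$ fails for every $d_V\ge3$. By Theorem 2, $N=n$ nevertheless suffices when $d_V\le5$. For $d_V>6$, formula (3) gives $N^*=n^{(d_V+6)/12}$.

| Number of modifiers $d_V$ | 9 | 12 | 18 |
|---|---|---|---|
| Critical target size $N^*$ | $n^{5/4}$ | $n^{3/2}$ | $n^{2}$ |

With twelve modifiers and equal sample sizes, every estimator has worst-case error at least of order $n^{-5/11}$, although the correct weights involve only three covariates. With $n^{1.6}$ target records and no additional outcomes, the rate is $n^{-1/2}$.

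## 5 Discussion

Reweighting on $Z$ does not by itself give the smoothness requirement of a $d_Z$-dimensional problem. That requirement is recovered once the target sample is large enough, and (3) gives the exact exponent.

We have not settled the boundary $\min(s_1,s_2)=1/2$ or the exact rate below it. The estimator uses the smoothness orders and many sample splits. Its purpose is to show that the threshold is attained, and we make no claim about its computational cost or finite-sample behavior. Finally, Theorem 1(i) uses a rough covariate density, and assuming a smooth one may reduce the number of records needed.

## Appendix A: Lower bound (Section 3.1)

Let the covariates outside $V$ be constant. Give controls a fixed event time distribution $p_0$ with $P(T>\tau)=1/2$. Give treated participants the distribution $p_0(t)\{1+f(V)\zeta(t)\}$, where $\zeta(t)=2$ for $t>\tau$ and $\zeta(t)=-2$ otherwise. For small $f$, Assumption 2 holds and the difference at $\tau$ is $f$.

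Censoring by a known mechanism can be simulated, so we may reveal $T$ to the estimator. The likelihood ratio of $(A,T)$ given $V$, relative to $f=0$, is then $1+f(V)A\zeta(T)$.

### A.1 Proof of Theorem 1(i)

**Step 1: Two priors.** Let $D=n^{\gamma_1}$. Partition the ranges of $Z$ and $V$ into $k$ and $l$ equal cubes. One partition, called *coarse*, has $\asymp nD$ cells. The other, called *fine*, has $\asymp N^2D/n$ cells. The partition of $V$ is the fine one if $a\le b$, and the coarse one otherwise. For a small constant $\epsilon$, put
$$\eta_1=\epsilon k^{-b},\qquad \eta_2=\epsilon l^{-a},\qquad \Delta=\eta_1\eta_2/2.$$
Then $\Delta\asymp\epsilon^2n^{-s_1}D^{-(a+b)}=\epsilon^2(D/n)^{1/2}$.

For each $Z$-cell $i$, let $\varphi_i$ be a rescaled smooth bump that equals one on the cell and vanishes outside the cell and its neighbors. Define $\psi_j$ likewise for the $V$-cells. Given signs $\xi_i,\omega_j\in\{-1,1\}$, put $\Xi=\sum_i\xi_i\varphi_i$ and $\Omega=\sum_j\omega_j\psi_j$. With $i(z)$ and $j(v)$ the cells containing $z$ and $v$, set
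$$\tilde\nu(v)=1+\tfrac12\xi_{i(z)}\omega_{j(v)},\qquad \tilde\mu=\tilde\nu\,(1+\eta_1\Xi),\qquad f_\pm=\pm(\eta_2\Omega-\Delta).$$
Let $\nu$ and $\mu$ be the normalized densities. Assumptions 3 and 4 hold for small $\epsilon$ and large $n$, and both densities are at most $4$.

Under both hypotheses, give the signs prior probabilities proportional to $(\int\tilde\nu)^N(\int\tilde\mu)^n$. The covariates then have the same law under both. Given the covariates, the signs have probabilities proportional to
$$\prod_{\text{target}}\tilde\nu(V_i)\prod_{\text{trial}}\tilde\mu(V_i).\tag{4}$$

**Step 2: Factorization.** Join two sample points by a coarse edge if their coarse cells are at most two steps apart in every coordinate. Define fine edges in the same way. Call the first $n$ target points *probes* and the other target points *ordinary*.

Discard every ordinary point that has no fine edge. The sign of its fine cell appears in no other factor of (4), and in the value of $\Omega$ at no other sample point. Averaging over that sign replaces its factor by one. Hence, given the covariates, the signs involved in different connected components of the remaining graph are independent.

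**Step 3: The components are small.** Grow a tree inside a component one point at a time, using a fine edge whenever one leaves the tree. If an ordinary point starts the tree or enters by a coarse edge, the next step attaches a fine edge to it. Thus any component with at least $q$ points contains a tree with $u\in\{q,q+1\}$ points in which every ordinary point lies on a fine edge.

If such a tree has $t$ ordinary points and $x$ fine edges, then $t\le2x$. Given the signs, the points are independent with bounded densities. For fixed $u$, the expected number of these trees is therefore at most a constant times
$$n^{u-t}N^t\Big(\frac{n}{N^2D}\Big)^x\Big(\frac1{nD}\Big)^{u-1-x}=nD^{1-u}\Big(\frac Nn\Big)^{t-2x}\le nD^{1-u}.$$
Apply this with $q=2$ and with a constant $q$ for which $nD^{1-q}\to0$. With probability at least $0.99$, all components have bounded size and $O(n/D)$ of them have more than one point. The constants do not depend on $\epsilon$. We work on this event.

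**Step 4: The outcome laws are close.** Each factor $\tilde\nu$ is unchanged when all signs are reversed. Within a component, the other factors of (4) multiply to $1+O(\eta_1)$. So every bounded odd function of the signs of a component has conditional mean $O(\eta_1)$.

The conditional likelihood ratio of the outcomes in a component is the conditional mean of $\prod_i\{1+f_\pm(V_i)A_i\zeta(T_i)\}$, which is $1+o(1)$. The two hypotheses differ only through products of an odd number of the factors $\eta_2\Omega(V_i)-\Delta$. Each such product has mean $O(\eta_1\eta_2+\Delta)=O(\Delta)$. The squared Hellinger distance for the component is thus $O(\Delta^2)$.

For an isolated trial point the distance is zero, because under independent uniform signs
$$E\big[(1+\tfrac12\xi_{i(z)}\omega_{j(v)})\{1+\eta_1\Xi(z)\}\{\eta_2\Omega(v)-\Delta\}\big]=\tfrac12\eta_1\eta_2-\Delta=0.$$
Summing over components gives a squared Hellinger distance of $O(n\Delta^2/D)=O(\epsilon^4)$. For small $\epsilon$, the two laws of the full data are within $0.02$ in total variation.

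**Step 5: The estimands are separated.** Let $\bar\Omega$ be the average of $\Omega$ over the probes. Conditioning on the signs shows that $\bar\Omega-\int\Omega\nu=O_P(n^{-1/2})$.

Given the covariates, $\bar\Omega$ is a sum of independent component terms and has variance $O(1/n)$. Isolated probes contribute mean zero by symmetry, so the conditional mean is $O(\eta_1/D)$. Since $\sqrt n\Delta\to\infty$,
$$\lambda_T=\pm\Big(\eta_2\int\Omega\nu-\Delta\Big)=\mp\Delta\{1+o_P(1)\}$$
on the event of Step 3. The sign of an estimator is a test between the two hypotheses. By Step 4, under one of the priors its error is at least $\Delta/2$ with probability at least $0.4$. ∎

### A.2 Proof of Theorem 1(ii)

Take $\nu=1$, $D=n^{\gamma_2}$ and a single partition of the range of $Z$ into $k\asymp nD$ cubes. Normalize the bumps so that $\sum_i\varphi_i^2=1$. Put $\eta_1=\epsilon k^{-b}$, $\eta_2=\epsilon k^{-\alpha/d_Z}$ and $\Delta=\eta_1\eta_2\asymp\epsilon^2(D/n)^{1/2}$. Let $\tilde\mu=1+\eta_1\Xi$ and $f_\pm=\pm(\eta_2\Xi-\Delta)$.

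All ordinary points can now be discarded. An isolated trial point again contributes nothing, since $E[(1+\eta_1\Xi)(\eta_2\Xi-\Delta)]=0$. The argument of Section A.1 applies with coarse edges only and with $\Xi$ in place of $\Omega$. ∎

## Appendix B: Estimator properties (Section 3.2)

### B.1 Conventions and decomposition

An event holds *with high probability* if its complement has probability $O(n^{-p})$ for every $p$, uniformly over the model. We write $X\prec x_n$ if, for every $\epsilon>0$, $|X|\le n^\epsilon x_n$ with high probability.

Split the training data into a polylogarithmic number of equal folds. Each empirical measure $\hat\nu$ (target) or $\hat\mu$ (trial) below comes from a fresh fold, and the relation $\prec$ absorbs the loss in sample size. We always condition on earlier folds and work on the high-probability events already established. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,1]^{d_V}$.

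For a small constant $\eta>0$, set
$$m=n^{1-\eta},\qquad m'=Nn^{-\eta},\qquad r=n^{-1/2-\eta},\qquad B_l=l^{d_Z/d_V}.$$
The pilot $\hat\rho$ is a ratio of cell frequencies and $\hat f$ is a cell mean of $Y$. By smoothness, (1) and Bernstein's inequality, $\|\delta\|_\infty+\|F\|_\infty\le n^{-\eta}$ with high probability if $\eta$ is small.

We also take $\eta$ small enough that $(m')^{-(a+b)}\lesssim r$ and, for all $k,l\ge m$,
$$k^{-b}l^{-a}\min\big\{1,\ (kl/N^2)^{1/4}+(B_l/m)^{1/2}\big\}\lesssim n^{-1/2-2\eta}.\tag{5}$$
To see that this is possible, put $a_1=\min(a,b,1/4)$ and $a_2=\min(\alpha/d_Z,1/2)$. The minimum in (5) is at most $(kl/N^2)^{a_1}+(B_l/m)^{a_2}$. Since $l^{-a}=B_l^{-\alpha/d_Z}$, the left side is at most
$$m^{-(a+b)}(m/N)^{2a_1}+m^{-b-a_2}.$$
The hypothesis $\min(s_1,s_2)>1/2$ implies that $a+b+2\kappa a_1$, $b+a_2$ and $(1+\kappa)(a+b)$ all exceed $1/2$.

**Levels.** A *$Z$-level* $k$ or *$V$-level* $l$ is a dyadic partition of the range of $Z$ or $V$ into that many cubes. We use the last level of each type with at most $m$ cells, called its *base level*, and all finer ones. For a level $j$ of either type, define the following.

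- $\mathcal E_j$ is the space of piecewise polynomials, in $z$ or $v$ respectively, of degree at most $\lceil\max(\alpha,\beta)\rceil$.
- $P_j$ is the Lebesgue projection onto $\mathcal E_j$, also applied to signed measures. Its kernel $e_{j,v}$ is supported on the cell of $v$, with $\|e_{j,v}\|_\infty+\|e_{j,v}\|^2\lesssim j$.
- $\Sigma_ju=P_j(u\nu)$ is the Gram operator on $\mathcal E_j$. It acts cell by cell and has spectrum in $[1/L,L]$.
- $\Pi_ju=\Sigma_j^{-1}P_j(u\nu)$ is the projection in $L^2(\nu)$.

The dimension per cell is fixed, so cellwise operators on $\mathcal E_j$ that are bounded in $L^2$ are also bounded in the supremum norm.

Let $j^-$ be the preceding level of the same type. Throughout, terms indexed by a nonexistent level are zero. Put $\delta_k=(\Pi_k-\Pi_{k^-})\delta$ and $F_l=(\Pi_l-\Pi_{l^-})F$. The pilots are constant on the cells of these levels. Taylor's theorem therefore gives, above the base levels,
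$$\|\delta_k\|_\infty\lesssim\theta_k:=k^{-b},\qquad \|F_l\|_\infty\lesssim\theta_l:=l^{-a}.$$

Order all levels by their number of cells, breaking ties arbitrarily. Let $k(l)$ be the last $Z$-level before $l$, and $l(k)$ the last $V$-level before $k$. Define
$$\begin{aligned}
t_l&=P_l\{g(\delta-\Pi_{k(l)}\delta)\nu\}, & u_l&=F_l,\\
t_k&=\delta_k, & u_k&=P_k\{g(F-\Pi_{l(k)}F)\nu\},
\end{aligned}$$
where $g$ is a given function with $\|g\|_\infty\le1$. All of these functions are $O(n^{-\eta})$ uniformly. Expand $\delta=\sum_k\delta_k$ and $F=\sum_lF_l$, and assign each pair $(k,l)$ to its earlier member. Levels above $m'$ contribute $O\{(m')^{-(a+b)}\}$, so
$$\int g\delta F\nu=\sum_{j\le m'}\langle t_j,u_j\rangle+O(r).\tag{6}$$

### B.2 Estimating linear functionals

Write $[u]=\|u\|/\sqrt n+\|u\|_\infty/n$. For $j\le m'$, every cell has $\hat\nu$-mass $O(1/j)$ with high probability.

**Lemma 1.** *For $j\le m'$, one can compute a cellwise operator $H_j$ with $\|H_j\|\lesssim1$ with high probability, such that for fixed $u,u'\in\mathcal E_j$,*
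$$\langle u,(H_j-\Sigma_j^{-1})u'\rangle\prec[u]\,\|u'\|_\infty .$$

*Proof.* Let $X=\mathrm{Id}-\Sigma_j/(2L)$, and let $X_1,X_2,\dots$ be its empirical versions on separate target folds. Set
$$H_j=\frac1{2L}\sum_{0\le p\le\log^2n}X_1\cdots X_p .$$
Each cell receives at least $n^{\eta-o(1)}$ points per fold. Hence, with high probability, every $\|X_i\|$ is at most $1-1/(4L^2)$.

We have $\Sigma_j^{-1}=(2L)^{-1}\sum_{p\ge0}X^p$, and the omitted tail is smaller than any power of $n$. Telescope each remaining term:
$$X_1\cdots X_p-X^p=\sum_{i\le p}X_1\cdots X_{i-1}(X_i-X)X^{p-i}.$$
Given the earlier folds, summand $i$ contributes a centered average over fold $i$ of the product of cellwise contractions of $u$ and $u'$. Bernstein's inequality bounds it as claimed. ∎

**Lemma 2.** *For $j\le m'$, one can compute $\tilde t_j\in\mathcal E_j$ with $\langle u,\tilde t_j-t_j\rangle\prec[u]$ for each fixed $u\in\mathcal E_j$.*

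*Proof.* The signed measure $\chi=\hat\nu-\hat\rho\hat\mu$ satisfies $\int u\,d\chi-\int u\delta\nu\prec[u]$ for fixed bounded $u$. Put $\bar\delta_k=H_kP_k\chi$. Conditioning on $H_k$ and then applying Lemma 1 gives
$$\langle u,\bar\delta_k-\Pi_k\delta\rangle\prec[u].\tag{7}$$
For a $Z$-level, take $\tilde t_k=\bar\delta_k-\bar\delta_{k^-}$.

For a $V$-level, write $k=k(l)$ and take $\tilde t_l=P_l(g\chi-g\bar\delta_k\hat\nu)$ with a fresh $\hat\nu$. The function $u'=P_k(ug\hat\nu)$ is independent of $\bar\delta_k$, and $\|u'\|_\infty\lesssim\|u\|_\infty$. By Cauchy–Schwarz in each cell,
$$\|u'\|^2\lesssim\int u^2d\hat\nu\prec\|u\|^2+\|u\|_\infty^2/N .$$
Thus $[u']\prec[u]$, and (7) gives $\int ug(\bar\delta_k-\Pi_k\delta)\,d\hat\nu\prec[u]$. The remaining terms are centered averages, to which Bernstein's inequality applies. ∎

### B.3 Learning the relevant directions

When $j\gg n$, the function $\tilde t_j$ is too noisy to use as a weight. We pass it through a filter $Q_j$ learned from the target records.

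**Lemma 3.** *For $m<j\le m'$, one can compute a self-adjoint operator $Q_j$ on $\mathcal E_j$ with*
$$0\le Q_j\le\mathrm{Id},\qquad \sup_v\langle e_{j,v},Q_je_{j,v}\rangle\le m,\tag{8}$$
*such that, with high probability,*
$$\|(\mathrm{Id}-Q_l)t_l\|\le r/\theta_l\ \text{ at a $V$-level},\qquad \|(\mathrm{Id}-Q_k)u_k\|\le r/\theta_k\ \text{ at a $Z$-level}.$$

*Proof.* For each later level $h$ of the other type, define $M_h:\mathcal E_j\to\mathcal E_h$ by $M_hx=P_h(gx\nu)$. Then $t_l=\sum_hM_h^*\delta_h$ and $u_k=\sum_hM_h^*F_h$. It suffices to show that
$$\sum_h\theta_j\theta_h\|M_h(\mathrm{Id}-Q_j)\|\prec n^{-1/2-2\eta}.\tag{9}$$
Let $B=B_l$, where $l$ is the $V$-level in the pair $(j,h)$. Call $h$ *active* if $jh\le N^2$ and $B\le m$. Since $\|M_h\|\le L$ and $\theta_h$ decays geometrically, (5) bounds the contribution of the inactive levels. There are $O(\log n)$ active levels. If there are none, take $Q_j=0$.

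*Step 1: Blocks.* Fix an active $h$. The $Z$-coordinates of the $V$-cells divide the space into $B$ blocks. Since $B\le m$, every cell of either level lies in one block. A $j$-cell and an $h$-cell in the same block intersect in volume $B/(jh)$. Hence $M_he_{j,v}$ is $O(B)$ and is supported on one block, which gives
$$\|M_he_{j,v}\|^2\lesssim B.\tag{10}$$

*Step 2: A concentration bound.* Let $\hat M_h=M_h+E$ be the average of $g(V)\,e_{h,V}\otimes e_{j,V}$ over a target fold. Let $\Phi:\mathcal E_j\to\mathcal E_h$ be fixed and act block by block. We claim that
$$\|\Phi^*E\|\prec\|\Phi\|\sqrt{j/N}+\sup_v\|\Phi^*e_{h,v}\|\,\sqrt j/N.\tag{11}$$
We apply Lemma 5. The summands have norm $O(\sqrt j\sup_v\|\Phi^*e_{h,v}\|)$. One variance operator is at most a constant times $j\,\Phi^*\Sigma_h\Phi$.

The other variance operator acts cell by cell. Its norm is at most a constant times the largest average of $\|\Phi^*e_{h,v}\|^2$ over a $j$-cell. Each $h$-cell of the block occupies a fraction $B/h$ of that cell. The average is therefore at most a constant times $B$ times the squared Hilbert–Schmidt norm of $\Phi$ on the block. On a block $\Phi$ has rank $O(j/B)$, so this is $O(j\|\Phi\|^2)$. This proves (11).

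Since $j\le\min(h,N)$, Lemma 5 also gives $\|E\|\prec\sqrt{h/N}$. Counting the points in each $h$-cell gives $\sup_v\|E^*e_{h,v}\|\prec(1+h/N)\sqrt j$.

*Step 3: Second moments.* Take an independent copy $\hat M_h'=M_h+E'$, and put $\vartheta_h=\sqrt{jh}/N\le1$. Applying (11) to $E'$ with $\Phi=E$ yields $\|E^*E'\|\prec\vartheta_h$.

Next let $\Phi$ be the partial isometry in the polar decomposition of $M_h$. It acts block by block and has $\|\Phi^*e_{h,v}\|\lesssim\sqrt h$. By (11), $\|\Phi^*E\|+\|\Phi^*E'\|\prec\vartheta_h^{1/2}$. Also $|\langle M_hx,Ex\rangle|\le\|M_hx\|\,\|\Phi^*Ex\|$, and likewise for $E'$.

Summing over active $h$, define
$$\hat q(x)=\sum_h\theta_h^2\langle\hat M_hx,\hat M_h'x\rangle,\qquad q(x)=\langle x,\Lambda x\rangle,\qquad \Lambda=\sum_h\theta_h^2M_h^*M_h .$$
The preceding bounds show that, simultaneously for all $x$,
$$|\hat q(x)-q(x)|\le\tfrac12q(x)+\varrho\|x\|^2,\qquad \varrho\prec\sum_h\theta_h^2\vartheta_h.\tag{12}$$

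*Step 4: The filter.* Let $Q_j$ minimize $\sup_{\|x\|\le1}\hat q\{(\mathrm{Id}-Q)x\}$ subject to (8). Put $\gamma=c_1\sum_h\theta_h^2B/m$ for a large constant $c_1$, and compare with $Q^\circ=\Lambda(\Lambda+\gamma)^{-1}$.

Since $Q^\circ\le\Lambda/\gamma$, (10) shows that $Q^\circ$ satisfies (8). Moreover $q\{(\mathrm{Id}-Q^\circ)x\}\le\gamma/4$ for $\|x\|\le1$. Using (12) twice gives
$$\sup_{\|x\|\le1}q\{(\mathrm{Id}-Q_j)x\}\le\gamma+4\varrho .$$
Each active term in (9) is therefore $\prec\max_h\theta_j\theta_h\{\vartheta_h^{1/2}+(B/m)^{1/2}\}$, with the maximum over active $h$. The bound (5) completes the proof. ∎

### B.4 The correction step

**Lemma 4.** *Given $g$ with $\|g\|_\infty\le1$, one can compute $g'$ such that*
$$\|g'\|_\infty\prec n^{-\eta/2},\qquad \int(g\delta-g')F\nu\prec r.$$

*Proof.* At the base levels put $Q_j=\mathrm{Id}$, which satisfies (8) up to a constant. At every level $j\le m'$ we then have
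$$\|Q_je_{j,v}\|^2+\|Q_je_{j,v}\|_\infty\lesssim m,\qquad \|Q_ju\|_\infty\lesssim\sqrt m\,\|u\|.$$
Apply Lemma 2 to $Q_ju_j$, and to $Q_je_{j,v}$ at a bounded number of points in each cell. A union bound gives
$$\|Q_j(\tilde t_j-t_j)\|_\infty\prec n^{-\eta/2},\qquad \langle Q_j(\tilde t_j-t_j),u_j\rangle\prec r.\tag{13}$$

*Step 1: A bounded estimate of $t_j$.* We make a constrained fit and then correct it linearly, in the spirit of Zhang and Zhang (2014). Above the base levels, let $t_j^\circ$ minimize $\|Q_j(t-\tilde t_j)\|_\infty$ over those $t\in\mathcal E_j$ with $\|t\|_\infty\le n^{-\eta/2}$ and
$$\|(\mathrm{Id}-Q_l)t\|\le r/\theta_l\ \text{ at a $V$-level},\qquad \|t\|\le\theta_k\log n\ \text{ at a $Z$-level}.$$
With high probability $t_j$ is feasible, so (13) gives $\|Q_j(t_j^\circ-t_j)\|_\infty\prec n^{-\eta/2}$. At the base levels take $t_j^\circ=0$.

With an independent copy $\tilde t_j'$ of $\tilde t_j$, set $\hat t_j=t_j^\circ+Q_j(\tilde t_j'-t_j^\circ)$. Then $\|\hat t_j\|_\infty\prec n^{-\eta/2}$, and
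$$\langle\hat t_j-t_j,u_j\rangle=\langle(\mathrm{Id}-Q_j)(t_j^\circ-t_j),u_j\rangle+\langle Q_j(\tilde t_j'-t_j),u_j\rangle .$$
The second term is $\prec r$ by (13). The first vanishes at the base levels. At a $V$-level it is at most $(2r/\theta_l)\|F_l\|\lesssim r$. At a $Z$-level, move $\mathrm{Id}-Q_k$ onto $u_k$ and use Lemma 3 to bound it by $2r\log n$. Hence
$$\langle\hat t_j-t_j,u_j\rangle\prec r.\tag{14}$$

*Step 2: Conversion to a weight.* Using fresh folds, define
$$g'_l=H_lP_l\hat t_l-H_{l^-}P_{l^-}\hat t_l,\qquad g'_k=g\hat t_k-H_{l(k)}P_{l(k)}(g\hat t_k\hat\nu).$$
Both are $\prec n^{-\eta/2}$ uniformly. If each $H$ is replaced by $\Sigma^{-1}$ and $\hat\nu$ by $\nu$, then $\int g_j'F\nu$ equals $\langle\hat t_j,u_j\rangle$ exactly, because $\Pi_lF=\Sigma_l^{-1}P_l(F\nu)$.

Since $\|F\|_\infty\le n^{-\eta}$, Lemma 1 and Bernstein's inequality show that these replacements change the integral by $\prec r$. Set $g'=\sum_{j\le m'}g_j'$. The sum has $O(\log n)$ terms, so (6) and (14) give the result. ∎

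### B.5 Proof of Theorem 2

Let $I=\lceil3/\eta\rceil$. Obtain $g_{i+1}$ by applying Lemma 4 to $n^{i\eta/3}g_i$ and multiplying the output by $n^{-i\eta/3}$. By induction, with high probability $\|g_i\|_\infty\le n^{-i\eta/3}$ for all $i\le I$. In particular $\|g_I\|_\infty\le1/n$. Summing (2) over $g=g_0,\dots,g_{I-1}$ gives
$$\int wF\mu-\int F\nu\prec r,\qquad \|w-\rho\|_\infty\lesssim n^{-\eta/3}.$$
Set $\hat f=0$ on empty cells, and set $w=0$ if it is undefined or $\|w\|_\infty>2L$. The estimator is then bounded, so the exceptional events contribute $o(n^{-1/2})$ in expectation.

Compare $\tilde\lambda_T$ with the same statistic computed from $(\rho,f)$ in place of $(w,\hat f)$. Given the training data, their difference has mean
$$\int wF\mu-\int F\nu+\int(w-\rho)\{E(Y\mid V=v)-f(v)\}\mu=o(n^{-1/2}),$$
where we used (1). Its variance is $o(1/n)$, because $w-\rho$ and $F$ are uniformly small. Finally, returning the training observations to the two averages changes them by a term with mean zero and variance $o(1/n)$. This is the stated expansion. ∎

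## Appendix C: Additional results

**Lemma 5** (Tropp, 2012, Theorem 1.6). *Let $X_i$ be independent, mean-zero $d_1\times d_2$ random matrices with $\|X_i\|\le R$. Put $v=\max\{\|\sum_iEX_iX_i^*\|,\ \|\sum_iEX_i^*X_i\|\}$. Then, for all $x\ge0$,*
$$P\Big(\Big\|\sum_iX_i\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

In every application above, $d_1$ and $d_2$ are bounded by a power of $n$.
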